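\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\rt}{\varnothing}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Fi}{Fi}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global Optimization under Log-Sobolev Inequalities at Every\\
Temperature Can Be Neither Accelerated nor Parallelized}
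\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth nonconvex potentials whose Gibbs measures satisfy a logarithmic Sobolev inequality at every temperature, with the same constants as a strongly convex potential of condition number $\kappa$. We prove that, up to logarithmic factors, minimizing such a potential takes $\kappa$ sequential rounds of queries, rather than $\sqrt\kappa$. The lower bound holds in polylogarithmic dimension, for all randomized algorithms, even if each round contains quasi-polynomially many queries and each query returns all derivatives. In the worst case, no combination of momentum, high-resolution dynamics, adaptive annealing and parallel chains improves polynomially on gradient descent. The proof rests on a general device which realizes a smooth family of landscapes, one for each temperature, by a single potential.
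\end{abstract}

\section{Introduction}

Sampling is one of the few approaches to nonconvex minimization that comes with global guarantees. Given a smooth potential $U\colon\R^d\to\R$, one approximates
\[
x^*\in\argmin_{x\in\R^d}U(x)
\]
by drawing from the Gibbs measure $\mu^a\propto\exp(-aU)$ at a large inverse temperature $a$. The cost is governed by the log-Sobolev constant $\rho_a$ of $\mu^a$ \citep{raginsky,vempala}.

\citet{cortild} assume a log-Sobolev inequality for every $a\ge a_0$. They run $N$ independent copies of $K$ steps of a discretization of the high-resolution Langevin dynamics
\begin{equation}\label{eq:HR}
\begin{cases}
dX_t=(-\beta\nabla U(X_t)+Y_t)\,dt+\sqrt{2\sigma_x^2}\,dB_t^x,\\
dY_t=(-\gamma\nabla U(X_t)-\alpha Y_t)\,dt+\sqrt{2\sigma_y^2}\,dB_t^y,
\end{cases}
\end{equation}
and keep the best point. The drift of System \eqref{eq:HR} models Nesterov's method \citep{shi}, and related samplers are studied by \citet{li} and \citet{wang}. The hope is that the acceleration of convex optimization carries over to this nonconvex setting. The bounds of \citet{cortild} show no acceleration, which the authors attribute to the analysis. They leave open how to choose the parameters, how to divide a budget between $N$ and $K$, and what an adaptive cooling scheme could achieve.

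We study these questions under a very favourable quantitative form of their assumption. If $U$ is $L$-smooth and strongly convex with condition number $\kappa$, then
\begin{equation}\label{eq:uniform}
\rho_a\ge aL/\kappa\qquad\text{for all }a>0.
\end{equation}
We keep Inequality \eqref{eq:uniform} and drop convexity. The landscape then has no spurious critical point, and no bottleneck at any temperature. Can it be minimized in $\sqrt\kappa\cdot\mathrm{poly}(d)$ steps?

For convex potentials, kinetic dynamics do achieve a square-root speed-up \citep{cao,lu}. Without convexity, two kinds of lower bounds are known. The first concerns zero temperature. By \citet{chewi}, the limit of Inequality \eqref{eq:uniform} as $a\to\infty$ is the Polyak--\L ojasiewicz (PL) inequality, under which \citet{yue} rule out acceleration in high dimension. For the related problem of finding stationary points, gradient descent is optimal in high dimension \citep{carmon}, even among parallel methods \citep{zhou25}. Its total number of queries was recently shown to be optimal in fixed dimension as well \citep{zhouliu,ou}. These results do not control $\rho_a$ at intermediate temperatures, where annealing operates.

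The second kind concerns a single temperature. \citet{zhousuzuki} prove that sampling under a log-Sobolev inequality takes $\Omega(\kappa)$ queries when $d\ge C\log^2\kappa$. Their instances hide mass in spherical caps. The minimizer is known, the search for the caps can be run in parallel, and the inequality is established for the target only.

To our knowledge, no lower bound beyond those for convex problems was known under Inequality \eqref{eq:uniform}. The difficulty is that a hard instance must stop every algorithm at every length scale, while letting the Langevin diffusion through at every temperature.

\subsection{Contribution}

\begin{enumerate}
\item We show that, under Inequality \eqref{eq:uniform}, reducing the optimality gap by one percent takes $\kappa/\mathrm{polylog}(\kappa N)$ rounds of $N$ queries, already in dimension $\mathrm{polylog}(\kappa N)$ (Theorem \ref{thm:main}). Gradient descent matches this with $N=1$. No bound of the form $\kappa^{1-c}\,\mathrm{poly}(d)$ with $c>0$ is therefore possible, and a large $N$ cannot replace a large $K$.
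\item We prove a transfer principle (Theorem \ref{thm:bath}). To obtain one potential satisfying Inequality \eqref{eq:uniform}, it suffices to design a smooth family of landscapes, each of which satisfies a log-Sobolev inequality at its own temperature only.
\end{enumerate}

\subsection{Structure}

Section \ref{sec:notation} fixes the setting. Section \ref{sec:opt} proves the transfer principle and derives the lower bound from the existence of a suitable family of landscapes. Section \ref{sec:hard} constructs that family, and Section \ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Notation and Assumptions}\label{sec:notation}

As in \citet{cortild}, potentials $U\colon\R^d\to\R$ are subject to the following standing assumptions:
\begin{itemize}
\item $U$ is $L$-smooth and has a Lipschitz continuous Hessian.
\item $\exp(-aU)$ is integrable, here for every $a>0$.
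\item $U$ attains its minimum $U^*$, at finitely many points.
\end{itemize}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Measures are identified with their densities. Test functions $f$ are smooth and bounded, with bounded gradient. The letter $C$ denotes absolute constants.

A probability measure $\mu$ satisfies a \textbf{log-Sobolev inequality} with coefficient $\rho$ if $\KL(\nu\|\mu)\le\Fi(\nu\|\mu)/(2\rho)$ for all $\nu$, where $\KL$ is the Kullback--Leibler divergence and $\Fi$ the relative Fisher information. Equivalently,
\[
\Ent_\mu(f^2)\le\frac2\rho\int|\nabla f|^2d\mu .
\]
A finite measure $\mu$ has \textbf{Poincar\'e constant} at most $A$ if $\inf_{c\in\R}\int(f-c)^2d\mu\le A\int|\nabla f|^2d\mu$.

\begin{assumption}\label{ass:LSI}
For every $a>0$, the measure $\mu^a$ satisfies a log-Sobolev inequality with coefficient $aL/\kappa$.
\end{assumption}

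\begin{remark}\label{rem:GD}
By \citet[Theorem 11]{chewi}, Assumption \ref{ass:LSI} implies $U-U^*\le\frac{\kappa}{2L}|\nabla U|^2$. Each step of gradient descent with step-size $1/L$ thus multiplies the gap $U-U^*$ by at most $1-1/\kappa$.
\end{remark}

An \textbf{$(N,K)$-algorithm} is a randomized procedure that runs for $K$ rounds and then outputs a point. In each round it chooses at most $N$ points, using all previous answers, and receives the value and all derivatives of the objective at these points. Its computation is unrestricted.

We recall some classical facts. Items 1 to 5 can be found in \citet{bgl}, and item 6 in \citet[Lemma 2.2]{ball}.

\begin{lemma}\label{lem:tools}\leavevmode
\begin{enumerate}
\item (Bakry--\'Emery) If $H$ is $\rho$-strongly convex, then $e^{-H}$, restricted to any convex set and normalized, has log-Sobolev coefficient $\rho$ and Poincar\'e constant at most $1/\rho$.
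\item (Holley--Stroock) Multiplying a density by a function with values in $[c,Ac]$, where $c>0$, worsens both constants by a factor of at most $A$.
\item The Poincar\'e constant of a product is the largest of those of its factors.
\item (Otto--Villani) A log-Sobolev inequality with coefficient $\rho$ implies $W_2^2(\nu,\mu)\le\Fi(\nu\|\mu)/\rho^2$, where $W_2$ is the Wasserstein-$2$ distance.
\item (Rothaus) If $\Ent_\mu(f^2)\le A_1\int|\nabla f|^2d\mu+A_2\int f^2d\mu$ for all compactly supported $f$, and $\mu$ has Poincar\'e constant $A_3$, then $\Ent_\mu(f^2)\le(A_1+(A_2+2)A_3)\int|\nabla f|^2d\mu$.
\item If $s$ is uniform on the unit sphere of $\R^k$, $|u|=1$ and $t\ge0$, then $\Prob(\langle s,u\rangle\ge t)\le e^{-kt^2/2}$.
\end{enumerate}
\end{lemma}

Our construction depends on positive integers $N$, $J$ and $k$ satisfying
\begin{equation}\label{eq:params}
k\ge k_0\qquad\text{and}\qquad S:=N2^J\le e^{k/1000},
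\end{equation}
where $k_0$ is a large absolute constant. In particular, $J\le k$. Throughout, $A\lesssim B$ means $A\le k^CB$.

\section{Optimization}\label{sec:opt}

The temperature of a system can be read from the energy of a large Gaussian heat bath. We let the landscape depend on this reading. The last step of the following proof is the two-scale argument of \citet{otto}.

\begin{theorem}\label{thm:bath}
Let $L_0,T\ge1$. Let $F(\sigma,x)$ be smooth on $\R\times\R^n$, independent of $\sigma$ for $\sigma$ near $0$, and such that $\|\nabla^2F\|\le L_0$ jointly in $(\sigma,x)$. Suppose that, for every $\sigma>0$,
\[
\pi_\sigma\propto\exp\big(-F(\sigma,\cdot)/\sigma^2\big)
\]
satisfies a log-Sobolev inequality with coefficient $1/(T\sigma^2)$. For an integer $m\ge4L_0^2$, define
\begin{equation}\label{eq:U}
U(z,x)=\frac{|z|^2}2+F\Big(\frac{|z|}{\sqrt m},x\Big),\qquad(z,x)\in\R^m\times\R^n.
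\end{equation}
Then $U$ is $3L_0$-smooth, and $\rho_a\ge a/(32T)$ for every $a>0$.
\end{theorem}

\begin{proof}
Since $\partial_\sigma F(0,x)=0$, we have $|\partial_\sigma F|\le L_0\sigma$ for $\sigma\ge0$. With $\sigma=|z|/\sqrt m$ and $\hat z=z/|z|$,
\[
\nabla_z^2U=I+\frac1m\Big(\partial_\sigma^2F\,\hat z\hat z^T+\frac{\partial_\sigma F}\sigma(I-\hat z\hat z^T)\Big).
\]
Hence $\|\nabla_z^2U-I\|\le1/2$. Moreover, $\|\nabla_z\nabla_xU\|\le L_0/\sqrt m\le1$, and the smoothness bound follows.

Fix $a$ and now set $\sigma=a^{-1/2}$. The $x$-marginal of $\mu^a$ is proportional to
\[
\pi_\sigma(x)\cdot\E\exp\big(-a[F(\sigma\sqrt\Theta,x)-F(\sigma,x)]\big),
\]
where $m\Theta$ is chi-squared with $m$ degrees of freedom. The exponent is at most $L_0|\Theta-1|/2$ in absolute value. Recall that $\E|\Theta-1|\le\sqrt{2/m}$, and that $\E e^{t(\Theta-1)}\le e^{2t^2/m}$ for $|t|\le m/4$. The expectation therefore lies in $[1/2,3]$. By Holley--Stroock, the marginal has log-Sobolev coefficient $a/(6T)$. By Bakry--\'Emery, the conditional law of $z$ given $x$ has coefficient $a/2$.

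For $f>0$, let $g(x)^2=\E[f^2\mid x]$. Then
\[
2g\nabla g=2\,\E[f\nabla_xf\mid x]-a\Cov(f^2,\nabla_xU\mid x).
\]
As $\nabla_xU$ is $1$-Lipschitz in $z$, the Otto--Villani inequality bounds the norm of the covariance by $\frac4ag\,\E[|\nabla_zf|^2\mid x]^{1/2}$. Thus $|\nabla g|^2\le5\,\E[|\nabla f|^2\mid x]$. The chain rule for entropy gives
\[
\Ent_{\mu^a}(f^2)=\E\Ent(f^2\mid x)+\Ent(g^2)\le\Big(\frac4a+\frac{60T}a\Big)\int|\nabla f|^2d\mu^a\le\frac{64T}a\int|\nabla f|^2d\mu^a.\qedhere
\]
\end{proof}

We apply Theorem \ref{thm:bath} to the following family, which is constructed in Section \ref{sec:hard}.

\begin{proposition}\label{prop:family}
Under Condition \eqref{eq:params}, there are deterministic numbers $n\lesssim1$, $1\le L_0\lesssim1$, $1\le T\lesssim2^J$ and $R>0$, and a random smooth function $F(\sigma,x)=|x|^2/2+P(\sigma,x)$, with the following properties. The first two hold for every realization.
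\begin{enumerate}
\item $F$ satisfies the hypotheses of Theorem \ref{thm:bath}. Moreover, $P\le0$, and $P$ and each of its derivatives are bounded.
\item There is a strongly convex function $F_0$, with minimizer $x^*\ne0$ and minimum $F_0^*=-(\frac32+k^{-2})R^2$, such that $F(\sigma,x)\ge F_0(x)-L_0\sigma^2$ everywhere and $F(\sigma,x)=F_0(x)$ near $(0,x^*)$.
\item With probability at least $1-e^{-k/100}$, the output $(\sigma,x)$ of any given $(N,2^J-1)$-algorithm querying $F$ satisfies $P(\sigma,x)\ge-L_0\sigma^2-R^2/k^2$.
\end{enumerate}
\end{proposition}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $N,K\ge1$ and $\delta\in(0,1)$, set $\Gamma=\log(2NK/\delta)$, and suppose that
\[
d\ge(C\Gamma)^C\qquad\text{and}\qquad\kappa\ge K\,(C\Gamma)^C.
\]
For every $(N,K)$-algorithm there is a potential $U\colon\R^d\to\R$ satisfying Assumption \ref{ass:LSI}, with $U(0)>U^*$, on which the output $\tilde X$ obeys
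\[
\Prob\Big(U(\tilde X)-U^*\ge0.99\,\big(U(0)-U^*\big)\Big)\ge1-\delta .
\]
Moreover, $U$ has a unique and nondegenerate minimizer, and $U-|\cdot|^2/2$ is smooth and bounded, as is each of its derivatives.
\end{theorem}

\begin{remark}
The method of \citet{cortild} is an $(N,K+1)$-algorithm. It remains one for any parameters, for any cooling scheme, adaptive or not, and if the $N$ chains interact. The hard potentials are bounded perturbations of a quadratic, which is the model class of that work and includes its Rastrigin benchmark. The algorithm may be given $L$, $\kappa$ and $U^*$.
\end{remark}

\begin{proof}
Take $J=\lceil\log_2(K+1)\rceil$ and $k=k_0+\lceil1000\Gamma\rceil$. Then $K<2^J\le2K$, Condition \eqref{eq:params} holds, and $e^{-k/100}\le\delta$. Let $F$ be given by Proposition \ref{prop:family}. For $C$ large, $m=d-n$ is at least $4L_0^2$, and $\kappa\ge96L_0T$. By Theorem \ref{thm:bath}, the potential \eqref{eq:U} satisfies Assumption \ref{ass:LSI} with $L=3L_0$. Its regularity follows from item 1.

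With $\sigma=|z|/\sqrt m$ we have $L_0\sigma^2\le|z|^2/4$. By item 2, $U\ge|z|^2/4+F_0(x)$ everywhere, and $U=|z|^2/2+F_0(x)$ near $(0,x^*)$. This point is therefore the unique minimizer, it is nondegenerate, and $U^*=F_0^*$.

A query to $U$ is answered by one query to $F$. By item 3, $U(\tilde X)\ge-R^2/k^2$ with probability at least $1-\delta$. As $U(0)\le0$, on this event
\[
\frac{U(\tilde X)-U^*}{U(0)-U^*}\ge\frac{3/2}{3/2+k^{-2}}\ge0.99 .
\]
The probability is an average over $F$, so the bound holds for some realization.
\end{proof}

Together with Remark \ref{rem:GD}, this determines the complexity up to logarithmic factors.

\begin{corollary}
For every $p\ge1$ there is a constant $C_p$ such that the following holds for large $\kappa$. If $1\le N\le\exp(\log^p\kappa)$ and $d\ge\log^{C_p}\kappa$, then the least $K$ for which some $(N,K)$-algorithm halves the gap $U(0)-U^*$ with probability at least $1/2$, on every potential satisfying Assumption \ref{ass:LSI}, obeys
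\[
\kappa/\log^{C_p}\kappa\le K\le\lceil\kappa\rceil .
\]
\end{corollary}

\section{The Hard Landscape}\label{sec:hard}

The landscape has two parts. The first is a binary counter made of hidden directions, which we call keys. Each key becomes visible only when the preceding ones have been found. Chains of hidden directions go back to \citet{nemirovski} and \citet{carmon}. Here the coordinates are reused, so that $2^J$ stages fit in dimension $O(Jk)$.

The counter guides the gradient flow, but thermal noise washes out its fine scales. The second part repairs this. At each temperature it offers a shortcut past the scales that have been washed out. The shortcut is a random maze, which a diffusion crosses about as fast as any parallel algorithm can.

We fix a smooth nonincreasing $\phi\colon\R\to[0,1]$ with $\phi=1$ on $(-\infty,1]$ and $\phi=0$ on $[2,\infty)$.

\subsection{Mazes}

For $1\le j\le J$, a \textbf{maze of order $j$} is the following random graph embedded in $\R^{3k}$. Set
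\[
\ell=2\big\lceil10\sqrt{k2^j}\big\rceil,\qquad W=\lceil e^{k/50}\rceil,\qquad\eta=\sqrt{3k}.
\]
The vertices form layers $V_0,\dots,V_\ell$. The layers $V_0$ and $V_\ell$ consist of one vertex each, the entrance and the exit. The other layers have $W$ vertices. The entrance is joined to all of $V_1$, and the exit to all of $V_{\ell-1}$. Every other pair of consecutive layers is joined by two independent uniform perfect matchings.

Split $\R^{3k}$ into three orthogonal blocks of dimension $k$. The entrance is placed at $0$. Every other vertex is placed independently and uniformly on the sphere of radius $100\eta$ of one block. We use the first block for odd layers, the second for even layers other than $V_\ell$, and the third for the exit, whose position is denoted by $\xi_\star$.

Let $(Z_t)_{0\le t\le\ell}$ be the piecewise linear path from the entrance to the exit that takes a uniformly chosen forward edge at each integer time. From now on, $\gamma$ is the standard Gaussian density on $\R^{3k}$, and $\gamma_A(u)=\gamma(u)\,\phi(|u|/(A\eta))^k$. With the expectation taken over the path only, define
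\[
q(u)=\int_0^\ell\E\,\gamma_2(u-Z_t)\,dt+\gamma_{16}(u-\xi_\star),\qquad\chi(u)=\phi\Big(\frac{|u-\xi_\star|}{8\eta}\Big).
\]
The next lemma, proved in Appendix \ref{app:maze}, expresses that a diffusion crosses the maze in time about $\ell^2\lesssim2^j$.

\begin{lemma}\label{lem:maze}
The following hold for every realization of the maze.
\begin{enumerate}
\item The function $\Psi(t,u)=\log(1+t^kq(u)/\gamma(u))$ is smooth and nonnegative on $[0,1]\times\R^{3k}$, and vanishes for $|u|\ge132\eta$. It is bounded, together with its first two derivatives, by a deterministic $B\lesssim1$.
\item For every $\theta\in[0,1]$, the measure $\gamma+\theta q$ has Poincar\'e constant $\lesssim\ell^2$.
\item For $c\ge0$, let $\nu=(\gamma+q)e^{c\chi}$, and let $\nu_\star$ be the restriction of $e^c\gamma(\cdot-\xi_\star)$ to $\{|u-\xi_\star|\le8\eta\}$. Then $\nu_\star\le\mathbf 1_{\{\chi=1\}}\nu$ and, uniformly in $c$,
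\[
\int f^2d\nu\lesssim\ell^2\int|\nabla f|^2d\nu+\ell\int f^2d\nu_\star .
\]
\end{enumerate}
\end{lemma}

Algorithms are modelled by the following \textbf{maze game}. A point $u$ \emph{touches} a vertex other than the entrance if its projection on the block of that vertex is nonzero and makes an angle of at most $30^\circ$ with the position of the vertex. A vertex is \emph{known} once the player has been told its position. Initially $V_1$ is known, and the edges at the entrance are \emph{exposed}.

In each of $2^j$ rounds, the player submits at most $N$ points. Every touched vertex that was known at the start of the round is then \emph{expanded}: its edges are exposed, and the player receives the unordered list of the positions of its neighbours. The player wins if a point touches the exit, or a vertex that was unknown at the start of the round.

\begin{lemma}\label{lem:game}
Every randomized player wins with probability at most $e^{-k/60}$.
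\end{lemma}

The proof is in Appendix \ref{app:game}. As in the glued-trees argument of \citet{childs}, the player only ever sees a tree. It cannot tell forward edges from backward ones, so each of its branches performs a random walk across the layers.

\subsection{Construction}

The nodes are the binary words $v$ of length at most $J$. The \textbf{height} of $v$ is $J$ minus its length. The root is $\rt$, the leaves have height $0$, and the children of $v$ are $v0$ and $v1$. Every node receives a uniform unit vector $s_v\in\R^k$, its \textbf{key}. Every node of height $j\ge1$ also receives a maze of order $j$, with associated functions $q_v$, $\Psi_v$ and $\chi^{(v)}$. All these choices are independent.

The variable $x$ consists of $2J+1$ \textbf{registers} in $\R^k\times\R^{3k}$, so that $n=4k(2J+1)$. The root has its own register. Two other nodes share a register exactly when they have the same height and the same last letter. We write $(y_v,\omega_v)$ for the register of $v$, and $y$ for the collection of all the $y_v$.

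The scales are
\begin{align*}
&D_j=5j2^j\quad(0\le j\le J),\\
&r_j=2^{j/2},\quad\sigma_j=r_j/\Lambda\quad(0\le j<J),\qquad r_J=\sigma_J=R:=k\sqrt{D_J},
\end{align*}
where $\Lambda$ is a power of $k$ fixed in Lemma \ref{lem:smooth}. For $v$ of height $j$, define
\[
g_v=\phi\Big(\frac{8|y_v-r_js_v|}{r_j}\Big),\qquad\hat g_v=\phi\Big(\frac{4|y_v-r_js_v|}{r_j}\Big),\qquad w_v=-2r_j^2\Big(1+\sin\frac{\langle s_v,y_v\rangle-r_j}{2r_j}\Big).
\]
Note that $-4r_j^2\le w_v\le0$. The function $|y_v|^2/2+w_v$ is $\frac12$-strongly convex, and attains its minimum $-\frac32r_j^2$ at $r_js_v$.

For $j\ge1$, the cutoff $\zeta_j(\sigma)=(1-\phi(2\sigma/\sigma_{j-1}))\,\phi(\sigma/\sigma_j)$ equals $1$ on $[\sigma_{j-1},\sigma_j]$ and vanishes outside $[\sigma_{j-1}/2,2\sigma_j]$. We set
\[
M_v=-\sigma^2\,\Psi_v\big(\zeta_j(\sigma),\omega_v/\sigma\big),\qquad\chi_v=\zeta_j(\sigma)\,\chi^{(v)}(\omega_v/\sigma),
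\]
both being $0$ for $\sigma\le0$. For a leaf, put $M_v=Q_v=0$ and $\lambda_v=1$. For any other node, put
\[
Q_v=P_{v0}+g_{v0}P_{v1},\qquad\lambda_v=1-(1-\hat g_v)(1-\chi_v)(1-g_{v1}).
\]
Finally, for every node,
\begin{equation}\label{eq:P}
P_v=M_v+\lambda_vw_v+(1-g_v)Q_v-g_vD_j,\qquad\text{and}\qquad F=\frac{|x|^2}2+P_\rt .
\end{equation}

In words, $w_v$ pulls $y_v$ to its key. The pull is switched on if the second child has reached its key, if $\omega_v$ is at the exit of the maze, or if $y_v$ is already close to the key. On arrival, $g_v$ erases the subtree of $v$ and frees its registers. If $v$ is a first child, $g_v$ also switches on its sibling.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_0\ge0$ such that, with $\Lambda=k^{C_0+2}$, we have $P_v\le0$ and $-D_j\le Q_v\le0$ for every node of height $j$, and
\[
\|\nabla_y^2F\|\le k^{C_0},\qquad\|\nabla_{(\sigma,x)}^2F\|\lesssim1 .
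\]
\end{lemma}

The proof is in Appendix \ref{app:smooth}. We let $L_0\lesssim1$ be a deterministic upper bound for $1$, $B$ and $\|\nabla^2F\|$. We define
\[
F_0(x)=\frac{|x|^2}2+w_\rt-D_J,\qquad\cC=\{|y_\rt-Rs_\rt|\le R/8\},
\]
and call $\cC$ the \textbf{core}. By Equation \eqref{eq:P} and Lemma \ref{lem:smooth},
\begin{equation}\label{eq:F0}
F\ge F_0+M_\rt\ge F_0-B\sigma^2\ \text{ everywhere},\qquad F=F_0+M_\rt\ \text{ on }\cC .
\end{equation}
This gives item 2 of Proposition \ref{prop:family}. The dependence on $\sigma$ is confined to a compact subinterval of $(0,\infty)$, so $P=P_\rt$ and each of its derivatives are bounded. It remains to prove the log-Sobolev inequality in item 1, and item 3.

\subsection{Gradient Study}

A node $v$ of height $j$ is \textbf{solved} if $|y_v-r_js_v|\le r_j/8$, in which case $g_v=\lambda_v=1$. It is \textbf{unsolved} if $|y_v-r_js_v|\ge r_j/4$, in which case $g_v=0$. The root is \textbf{active}. The child $v0$ is active if $v$ is active and unsolved. The child $v1$ is active if, in addition, $v0$ is solved. Let
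\[
\cA_v=\{v\text{ is active and unsolved}\},\qquad\cS_j=\{|\nabla_yF|\ge r_j/16\}.
\]
The sets $\cA_v$ depend only on $y$. Those of a given height are pairwise disjoint.

\begin{lemma}\label{lem:grad}
For every $\sigma$, we have $\cC^c\subset\cS_0$. If $1\le j<J$ and $v$ ranges over the nodes of height $j$, then
\[
\cC^c\subset\cS_j\cup\bigcup_v\cA_v\qquad\text{and}\qquad\cA_v\cap\{\chi_v=1\}\subset\cS_j .
\]
Moreover, on $\cA_v$ and as a function of $\omega_v$ alone, $F=|\omega_v|^2/2+M_v-c\chi_v+\mathrm{const}$ for some $c\ge0$.
\end{lemma}

\begin{proof}
We first show that, wherever $v$ is active,
\begin{equation}\label{eq:local}
F=|x|^2/2+P_v-Ag_v+A',
\end{equation}
where $A\ge0$, neither $A$ nor $A'$ depends on the register of $v$, and $A'$ does not depend on registers of smaller height. This is clear for the root. If it holds for $v$, and $v$ is unsolved, then
\[
F=|x|^2/2+P_{v0}+g_{v0}P_{v1}-A_1g_{v1}+A_2,\qquad A_1=-(1-\hat g_v)(1-\chi_v)w_v\ge0,
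\]
where $A_1$ and $A_2$ involve no register of smaller height than $v$. This gives \eqref{eq:local} for $v0$, with $A=-P_{v1}$. If $v0$ is solved, then $P_{v0}$ depends only on the register of $v0$, and \eqref{eq:local} holds for $v1$ with $A=A_1$. The last assertion of the lemma follows from \eqref{eq:P} and \eqref{eq:local}.

Suppose that $v$ is active, of height $i$, and that $\lambda_v=1$. Then $\nabla\lambda_v=0$, since $\lambda_v\le1$. Whether $v$ is active does not depend on $y_v$, so
\[
\nabla_{y_v}F=y_v+\nabla w_v-(Q_v+D_i+A)\nabla g_v .
\]
The last term, with its sign, is a nonnegative multiple of $y_v-r_is_v$. By strong convexity, $|\nabla_{y_v}F|\ge|y_v-r_is_v|/2$. Hence, outside $\cS_j$, \emph{every active node of height at least $j$ with $\lambda_v=1$ is solved}. This proves $\cA_v\cap\{\chi_v=1\}\subset\cS_j$.

Now let $0\le j<J$ and $x\notin\cC\cup\cS_j$. A node that is not unsolved has $\hat g_v=1$, hence $\lambda_v=1$. So every active node of height at least $j$ is either solved or unsolved. In particular, the root is unsolved. Let $v$ be active and unsolved, of height greater than $j$. If $v0$ is solved, then $v1$ is active. In that case $v1$ is not solved, as this would give $\lambda_v=1$. Thus $v$ has an active and unsolved child. Descending, we find an active and unsolved node of height $j$. For $j=0$ this is impossible, because leaves have $\lambda_v=1$.
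\end{proof}

\subsection{Positive-Temperature Study}

Write $\cE(f)=\int|\nabla f|^2d\pi_\sigma$. Inequality \eqref{eq:hardy} below is the analogue, at temperature $\sigma^2$, of the bound $|\nabla F|\ge1/16$ outside the core.

\begin{proposition}\label{prop:LSI}
For $0<\sigma\le\sigma_{J-1}$,
\begin{equation}\label{eq:hardy}
\int_{\cC^c}f^2d\pi_\sigma\le k^C\sigma^4\,\cE(f)+\frac{\sigma^2}{R^2}\int f^2d\pi_\sigma .
\end{equation}
For every $\sigma>0$, we have $\Ent_{\pi_\sigma}(f^2)\lesssim2^J\sigma^2\,\cE(f)$.
\end{proposition}

The proof is in Appendix \ref{app:LSI}. It completes item 1 of Proposition \ref{prop:family}.

\subsection{Query Study}

\begin{proposition}\label{prop:query}
With probability at least $1-e^{-k/100}$, the output of any given $(N,2^J-1)$-algorithm querying $F$ satisfies $g_\rt=\lambda_\rt=0$.
\end{proposition}

The proof is in Appendix \ref{app:query}. At such a point, $P=M_\rt+Q_\rt\ge-B\sigma^2-R^2/k^2$. This is item 3, so Proposition \ref{prop:family} is established.

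\begin{remark}
The output lies outside the core. On the other hand, Inequality \eqref{eq:hardy} with $f=1$, and the comparison of marginals in the proof of Theorem \ref{thm:bath}, give $\mu^a(x\notin\cC)\le6/\Lambda^2$ for $a\ge\sigma_{J-1}^{-2}$. Annealed sampling therefore needs as many rounds as optimization. This holds although $\mu^a$ is nearly Gaussian for small $a$, and Inequality \eqref{eq:uniform} holds along the whole annealing path.
\end{remark}

\begin{remark}
By Lemma \ref{lem:grad}, the output also satisfies $|\nabla U|\ge1/16$, while $L\,(U(0)-U^*)\lesssim K$. Rescale so that the smoothness constant and the initial gap are at most $1$. Finding an $\varepsilon$-stationary point with $\mathrm{poly}(1/\varepsilon)$ queries per round then takes $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ rounds in dimension $\mathrm{polylog}(1/\varepsilon)$. The parallel bound of \citet{zhou25} has no logarithmic loss, but requires dimension at least of order $\varepsilon^{-4}$.
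\end{remark}

\section{Conclusions}\label{sec:concl}

A nonconvex potential can have the log-Sobolev constants of a strongly convex one at every temperature, and still require nearly $\kappa$ sequential rounds to minimize. The absence of a square-root speed-up for System \eqref{eq:HR} under log-Sobolev assumptions is thus a property of the problem class. No sharper analysis, cooling scheme or quasi-polynomial number of chains can remove it. The statement is about the worst case, and does not exclude acceleration on more structured landscapes.

\subsection{Open Questions}

\begin{enumerate}
\item The exponent $C$ in Theorem \ref{thm:main} is large, and we did not optimize it. Does the theorem hold in fixed dimension when $N=1$, or without logarithmic losses?
\item Gradient descent takes $O(\kappa\log(1/\varepsilon))$ steps to reach relative accuracy $\varepsilon$. Is the factor $\log(1/\varepsilon)$ necessary under Assumption \ref{ass:LSI}?
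\item Our potentials have negative curvature comparable to $L$, up to logarithmic factors. What is the complexity under Assumption \ref{ass:LSI} when the negative curvature is much smaller?
\end{enumerate}

\appendix

\section{Deferred Proofs}

We begin with two inequalities in the spirit of the Lyapunov method of \citet{bbcg}. For a density $p$ and a locally Lipschitz vector field $X$, expanding $\int|\nabla f-fX|^2p\ge0$ and integrating by parts gives
\begin{equation}\label{eq:field}
\int f^2\big(-\operatorname{div}(pX)-|X|^2p\big)\le\int|\nabla f|^2p .
\end{equation}
All our densities have Gaussian tails and all our fields have linear growth, so there is no boundary term.

\begin{lemma}\label{lem:radial}
Let $p$ be a $C^1$ density on $\R^{d'}$ with $\langle u-u_0,\nabla p(u)\rangle\le-|u-u_0|^2p(u)/\tau^2$. Then
\[
\int f^2p\le2\tau^2\int|\nabla f|^2p+2\int_{\{|u-u_0|\le2\tau\sqrt{d'}\}}f^2p .
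\]
\end{lemma}

\begin{proof}
Take $X=(u-u_0)/(4\tau^2)$. The bracket in \eqref{eq:field} is at least $p\,(3|u-u_0|^2/\tau^2-4d')/(16\tau^2)$. This is at least $pd'/(2\tau^2)$ outside the ball, and at least $-pd'/(4\tau^2)$ inside it.
\end{proof}

\begin{lemma}\label{lem:steep}
Let $p=e^{-H}$ have Gaussian tails on $\R^{d'}$, with $\|\nabla^2H\|\le L'$. For $G\ge4d'L'$,
\[
\int_{\{|\nabla H|^2\ge G\}}f^2p\le\frac{16}G\int|\nabla f|^2p+e^{-G/(16L')}\int f^2p .
\]
\end{lemma}

\begin{proof}
Let $\vartheta=\min\{1,\exp((|\nabla H|^2-G)/(8L'))\}$, so that $|\nabla\vartheta|\le\vartheta|\nabla H|/4$. For $X=\vartheta\nabla H/4$, the bracket in \eqref{eq:field}, divided by $p$, equals
\[
\frac\vartheta4|\nabla H|^2-\frac14\langle\nabla\vartheta,\nabla H\rangle-\frac\vartheta4\Delta H-\frac{\vartheta^2}{16}|\nabla H|^2\ \ge\ \frac\vartheta8\big(|\nabla H|^2-2d'L'\big).
\]
The right side is at least $G/16$ where $|\nabla H|^2\ge G$. It is negative only where $|\nabla H|^2<G/2$, and there it is at least $-\frac G{16}e^{-G/(16L')}$.
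\end{proof}

\subsection{Proof of Lemma \ref{lem:maze}}\label{app:maze}

1. The function $t^kq/\gamma$ is a mixture, of total mass $\ell+1\le e^k$, of functions $b^kE$, where
\[
b=t\,\phi\big(|u-\xi|/(A\eta)\big),\qquad E=\exp\big(\langle u,\xi\rangle-|\xi|^2/2\big),\qquad|\xi|\le100\eta,\quad A\in\{2,16\}.
\]
They vanish for $|u|\ge132\eta$. For $|u|\le132\eta$ we have $E\le e^{C_1k}$ with $C_1$ absolute, so $0\le\Psi\lesssim1$. As $b\in[0,1]$, the first two derivatives of $b^kE$ are $\lesssim b^{k-2}E$. For any $\epsilon\in(0,1)$ we have $b^{k-2}\le\epsilon^{-2}b^k+\epsilon^{k-2}$. Choose an absolute $\epsilon$ with $\epsilon^{k-2}e^{(C_1+1)k}\le1$. The first two derivatives of $e^\Psi$ are then $\lesssim e^\Psi$, which proves the claim.

We prove the other two items by canonical paths \citep{sinclair}. Write $q=q_1+q_2$, where $q_2=\gamma_{16}(\cdot-\xi_\star)$. Set $X_t=u+Z_t$, and let $\bar\E$ denote integration over the path and over $\gamma_2(u)\,du$. Then $|u|\le4\eta$, $|\dot X_t|\le200\eta$, and $\int\psi\,q_1=\int_0^\ell\bar\E\,\psi(X_t)\,dt$ for every $\psi\ge0$. By Cauchy--Schwarz, for $t\le t'$,
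\begin{equation}\label{eq:path}
|f(X_t)-f(X_{t'})|^2\lesssim\ell\int_t^{t'}|\nabla f(X_r)|^2dr .
\end{equation}
Note also that $\gamma_2=\gamma$ on the ball of radius $2\eta$.

2. Subtract a constant so that $\int f\gamma=0$, and hence $\int f^2\gamma\le\int|\nabla f|^2\gamma$. Comparing $X_t$ with $X_0=u$ in \eqref{eq:path} gives
\[
\bar\E f(X_t)^2\lesssim\int|\nabla f|^2\gamma+\ell\int|\nabla f|^2q_1 .
\]
Lemma \ref{lem:radial} gives $\int f^2q_2\le2\int|\nabla f|^2q_2+2\,\bar\E f(X_\ell)^2$. Therefore $\int f^2q\lesssim\ell\int|\nabla f|^2\gamma+\ell^2\int|\nabla f|^2q$. Multiply by $\theta\le1$ and add the bound on $\int f^2\gamma$.

3. The bound on $\nu_\star$ holds because $q_2=\gamma(\cdot-\xi_\star)$ and $\chi=1$ on its support.

We claim that $\chi(X_t)$ is nondecreasing in $t$. For $t\le\ell-1$, the vector $Z_t$ is orthogonal to $\xi_\star$, so $|X_t-\xi_\star|\ge96\eta$ and $\chi(X_t)=0$. On the last edge, $|X_t-\xi_\star|$ decreases as long as $|Z_t-\xi_\star|\ge|u|$. Afterwards $|X_t-\xi_\star|\le8\eta$, so $\chi(X_t)=1$. This proves the claim.

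We may thus multiply \eqref{eq:path}, with $t'=\ell$, by $e^{c\chi(X_t)}$ and move this weight forward along the path. We obtain
\begin{equation}\label{eq:forward}
\bar\E\big[f(X_t)^2e^{c\chi(X_t)}\big]\lesssim\int f^2d\nu_\star+\ell\int|\nabla f|^2d\nu .
\end{equation}
Integrating in $t$ bounds the integral of $f^2$ against $q_1e^{c\chi}$.

The density $q_2e^{c\chi}$ is a Gaussian centred at $\xi_\star$ times a radially nonincreasing function. Lemma \ref{lem:radial} gives $\int f^2q_2e^{c\chi}\le2\int|\nabla f|^2d\nu+2\int f^2d\nu_\star$.

Finally, $\gamma\le q_2$ on the support of $\chi$, so $\gamma e^{c\chi}\le\gamma+q_2e^{c\chi}$. By Lemma \ref{lem:radial}, $\int f^2\gamma\le2\int|\nabla f|^2d\nu+2\,\bar\E f(X_0)^2$, and the last term is bounded by \eqref{eq:forward}. \qed

\subsection{Proof of Lemma \ref{lem:game}}\label{app:game}

The player submits at most $S\le e^{k/1000}$ points, and the maze has at most $e^{k/40}$ vertices.

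\emph{Guessing.} Given the graph and the history of the game, the positions of unknown vertices are independent and uniform. By item 6 of Lemma \ref{lem:tools}, an unknown vertex is touched with probability at most $Se^{k/40}e^{-3k/8}$. The exit stays unknown as long as all of $V_{\ell-1}$ does. It remains to bound the probability that a vertex of $V_{\ell-1}$ becomes known, and we stop the game if this happens.

Except with probability $e^{k/20}e^{-k/8}$, any two vertices in the same block are more than $60^\circ$ apart. Each point then touches at most three vertices. We may therefore also stop the game after $3S$ expansions.

\emph{Cycles.} Perform the expansions one at a time, in an order determined by the positions, and sample each matching edge when it is exposed. Call a vertex \emph{met} once it has been expanded or is an endpoint of an exposed matching edge. An expansion exposes at most three new matching edges. Hence at most $9S$ such edges are exposed, and at most $12S$ vertices are met.

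The far endpoint of a new edge is uniform among the vertices of its layer that are still free in the relevant matching. These include all vertices not yet met. So the endpoint has already been met with probability at most $12S/(W-12S)$. At a total cost of $CS^2/W$, we may thus pass to the \emph{ideal game}, in which the far endpoint is uniform among the vertices of its layer not yet met. In the ideal game, the exposed matching edges form a forest rooted in $V_1$. A newly met vertex outside $V_1$ simply receives a fresh uniform position in its block.

\emph{Progress.} If $V_{\ell-1}$ is reached in the ideal game, then some met vertex of $V_{\ell/2}$ has a descendant in $V_1\cup V_{\ell-1}$. Fix $i\le12S$. Condition on the full history, including all layers, up to the end of the expansion in which the $i$-th vertex $o$ is met. Suppose that $o\in V_{\ell/2}$.

Until a descendant of $o$ lands in $V_1\cup V_{\ell-1}$, each expanded vertex of its subtree has three children. Two of them continue in the direction in which that vertex was entered, and one reverses. Their positions are independent and uniform, in a block determined by the parity of their depth. Number the children in a uniformly random order. The subtree can then be generated from two independent sets of data on the infinite ternary tree: the positions, and a uniform independent choice of the reversing child at each vertex. The player sees only the positions.

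Consider the variant in which the subtree of $o$ is always generated in this way, whatever layers it reaches. It agrees with the ideal game until a descendant of $o$ lands in $V_1\cup V_{\ell-1}$. In the variant, the set of met vertices of the ternary tree is independent of the reversing choices. It has at most $12S$ elements. Their depth is at most $2^j$, because a new vertex cannot be expanded before the next round.

Along a fixed branch, the layer increments $\epsilon_t\in\{-1,1\}$ satisfy $\E[\epsilon_{t+1}\mid\epsilon_0,\dots,\epsilon_t]=\epsilon_t/3$. So the current layer plus $\epsilon_t/2$ is a martingale, with increments bounded by $2$. Reaching $V_1\cup V_{\ell-1}$ requires it to move by at least $\ell/2-2\ge8\sqrt{k2^j}$. By Azuma's inequality, this has probability at most $2e^{-8k}$ at any fixed vertex of depth at most $2^j$. A union bound over the met vertices and over $i$ gives $2(12S)^2e^{-8k}$.

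The four error terms sum to at most $e^{-k/60}$ for $k\ge k_0$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

Suppose that $\Lambda^2\ge4B$. For a node of height $j<J$, the term $M_v$ vanishes unless $0<\sigma\le2r_j/\Lambda$, so $-r_j^2\le M_v\le0$. If $-D_j\le Q_v\le0$, it follows that $-D_j-5r_j^2\le P_v\le0$. Since $2(D_j+5r_j^2)=D_{j+1}$, the first assertion follows by induction.

Let $v$ have height $j$. Each of $g_v$, $\hat g_v$, $g_{v0}$ and $g_{v1}$ has gradient $\lesssim r_j^{-1}$ and Hessian $\lesssim r_j^{-2}$. Moreover, $D_j\lesssim r_j^2$, and the derivatives of $w_v$ of order $i\le2$ are $\lesssim r_j^{2-i}$. None of these bounds involves $\Lambda$.

The remaining ingredients, $M_v$ and $\chi_v$, do not depend on $y$. We have $|\zeta_j'|\le C/\sigma$ and $|\zeta_j''|\le C/\sigma^2$. By Lemma \ref{lem:maze}, the derivatives of order $i\le2$ in $(\sigma,\omega_v)$ of $M_v$ are therefore $\lesssim\sigma^{2-i}$, and those of $\chi_v$ are $\lesssim\sigma^{-i}$. On their supports $\sigma\le2r_j$, and also $r_j\lesssim\sigma$ once $\Lambda$ is a fixed power of $k$.

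Set $\bar P_v=M_v+\lambda_vw_v-g_vD_j$. Its derivatives of order $i\le2$ are thus $\lesssim r_j^{2-i}$, and
\[
Q_v=\bar P_{v0}+g_{v0}\bar P_{v1}+(1-g_{v0})\,Q_{v0}+g_{v0}(1-g_{v1})\,Q_{v1}.
\]
The coefficients of $Q_{v0}$ and $Q_{v1}$ are nonnegative and sum to at most $1$. Let $H_j$ be the largest value of $\|\nabla^2Q_v\|$ at height $j$. A function with oscillation at most $D$ and Hessian bounded by $H$ has gradient at most $\sqrt{2DH}$. The product rule thus gives, for some $A\lesssim1$,
\[
H_j\le H_{j-1}+2A\sqrt{H_{j-1}}+A^2,\qquad H_0=0 .
\]
Hence $H_J\le(JA)^2$. Applying the product rule to $P_\rt=\bar P_\rt+(1-g_\rt)Q_\rt$ gives $\|\nabla^2F\|\lesssim1$.

If only $y$-derivatives are taken, the same argument applies with $A$ independent of $\Lambda$. This gives $\|\nabla_y^2F\|\le k^{C_0}$ for every $\Lambda\ge2\sqrt B$, with $C_0$ absolute. We enlarge $C_0$ so that $B\le k^{C_0}$, and only then set $\Lambda=k^{C_0+2}$. \qed

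\subsection{Proof of Proposition \ref{prop:LSI}}\label{app:LSI}

In this subsection, gradients are taken in $x$, and integrals are against $\pi_\sigma$ unless stated otherwise.

\emph{Step 1: Inequality \eqref{eq:hardy}.} Let $j\le J-1$ be the least index with $\sigma\le\sigma_j$, and set $t=r_j/\sigma\ge\Lambda$. We apply Lemma \ref{lem:steep} in the variable $y$, the others being fixed, with
\[
H=F/\sigma^2,\qquad d'\le3k^2,\qquad L'=k^{C_0}/\sigma^2,\qquad G=t^2/(256\sigma^2).
\]
Since $G/L'\ge tk^2/256$ and $t\ge k^2$, the lemma applies. It gives
\begin{equation}\label{eq:steep}
\int_{\cS_j}f^2\le C\frac{\sigma^2}{t^2}\cE(f)+e^{-kt}\int f^2 .
\end{equation}

If $j=0$, then $\cC^c\subset\cS_0$ and $\sigma^2/t^2=\sigma^4$.

If $j\ge1$, then $\zeta_j(\sigma)=1$. Let $v$ have height $j$. By Lemma \ref{lem:grad}, on $\cA_v$ the conditional law of $\omega_v/\sigma$ given the other variables is proportional to a measure $\nu$ as in item 3 of Lemma \ref{lem:maze}. Hence
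\[
\int_{\cA_v}f^2\lesssim\ell^2\sigma^2\int_{\cA_v}|\nabla f|^2+\ell\int_{\cA_v\cap\{\chi_v=1\}}f^2 .
\]
Summing over the disjoint sets $\cA_v$ and using Lemma \ref{lem:grad} again,
\[
\int_{\cC^c}f^2\lesssim\ell^2\sigma^2\cE(f)+\ell\int_{\cS_j}f^2 .
\]
Here $\ell\le\ell^2\lesssim2^j\lesssim\sigma^2$, because $\sigma>\sigma_{j-1}$.

In both cases, \eqref{eq:steep} yields $\int_{\cC^c}f^2\le k^C\sigma^4\cE(f)+k^C2^Je^{-kt}\int f^2$. By Condition \eqref{eq:params}, the last coefficient is at most $1/(tR)^2\le\sigma^2/R^2$.

\emph{Step 2: $\pi_\sigma$ has Poincar\'e constant $\lesssim2^J\sigma^2$.} From now on, $\ell$ and $q$ refer to the maze of the root, so $\ell^2\lesssim2^J$. The density $\exp(-(|\omega_\rt|^2/2+M_\rt)/\sigma^2)$ is a rescaling of $\gamma+\zeta_J(\sigma)^kq$. We call it the maze factor. By item 2 of Lemma \ref{lem:maze}, its Poincar\'e constant is $\lesssim2^J\sigma^2$.

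Suppose that $\sigma\le\sigma_{J-1}$. By \eqref{eq:F0}, the restriction of $\pi_\sigma$ to $\cC$ is the product of the maze factor and a $1/(2\sigma^2)$-strongly log-concave measure on a convex set. After subtracting a constant from $f$, we thus have $\int_\cC f^2\lesssim2^J\sigma^2\cE(f)$. Add Inequality \eqref{eq:hardy}, and use $\sigma^2\le2^J$ and $\sigma^2/R^2\le1/2$.

Suppose that $\sigma_{J-1}\le\sigma\le R$, so that $\zeta_J(\sigma)=1$. Write $x=(\omega_\rt,x')$. By Equation \eqref{eq:P}, item 3 of Lemma \ref{lem:maze} applies in $\omega_\rt$ for every fixed $x'$. It gives
\[
\int f^2\lesssim\ell^2\sigma^2\cE(f)+\ell\int f^2d\pi_\star .
\]
Here $\pi_\star\le\pi_\sigma$ is a multiple of the product of two measures. The first is a Gaussian of variance $\sigma^2$ restricted to a ball. The second is $\exp(-F_1(x')/\sigma^2)$, where
\[
F_1=|x'|^2/2+w_\rt+(1-g_\rt)(Q_\rt+D_J).
\]
It suffices to show that the second measure has Poincar\'e constant at most $C\sigma^2$, since we may then centre $f$ under $\pi_\star$. If $\sigma^2\ge D_J$, this follows from Bakry--\'Emery and Holley--Stroock. Otherwise, note that $Q_\rt+D_J$ is nonnegative and independent of $y_\rt$, so that
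\[
\langle y_\rt-Rs_\rt,\nabla_{y_\rt}F_1\rangle\ge|y_\rt-Rs_\rt|^2/2 .
\]
We apply Lemma \ref{lem:radial} in $y_\rt$, with $\tau^2=2\sigma^2$. Its ball has radius $\sqrt{8k}\,\sigma\le R/8$, and so lies in the core. On the core, $F_1$ is $\frac12$-strongly convex. Centring the test function there and applying Bakry--\'Emery gives the claim.

Suppose that $\sigma\ge R$. Then $|P_\rt-M_\rt|\le5R^2\le5\sigma^2$. We apply Holley--Stroock to the product of the maze factor and a Gaussian.

\emph{Step 3: the log-Sobolev inequality.} As in \citet{chewi}, we derive a defective inequality from the Gaussian one and then tighten it. We first claim that
\begin{equation}\label{eq:gap}
F-F_0^*\lesssim|\nabla F|^2+\sigma^2+R^2\mathbf 1_{\cC^c}.
\end{equation}
On $\cC$, strong convexity gives $F-F_0^*\le|\nabla F_0|^2\le2|\nabla F|^2+2|\nabla M_\rt|^2$, and $|\nabla M_\rt|\lesssim\sigma$. Outside $\cC$, we use that $P$ has oscillation $\lesssim R^2$ and Hessian $\lesssim1$, so that $|\nabla P|^2\lesssim R^2$. Then $F-F_0^*\le|x|^2/2+3R^2$ and $|x|^2\le2|\nabla F|^2+2|\nabla P|^2$. This proves \eqref{eq:gap}.

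Let $f$ be compactly supported with $\int f^2=1$. Put $\nu=f^2\pi_\sigma$ and $I=\int|\nabla\log\nu|^2d\nu$. Expanding $\Fi(\nu\|\pi_\sigma)=4\cE(f)$ and integrating by parts,
\begin{equation}\label{eq:fisher}
\sigma^2I+\sigma^{-2}\E_\nu|\nabla F|^2=4\sigma^2\cE(f)+2\E_\nu\Delta F\le4\sigma^2\cE(f)+2nL_0 .
\end{equation}
The log-Sobolev inequality for $\mathcal N(0,\sigma^2I_n)$ reads $\int\log\nu\,d\nu\le\frac{\sigma^2}2I-n-\frac n2\log(2\pi\sigma^2)$. By \eqref{eq:F0} and the strong convexity of $F_0$, we also have $\int e^{-(F-F_0^*)/\sigma^2}dx\le e^B(4\pi\sigma^2)^{n/2}$. Together with \eqref{eq:gap} and \eqref{eq:fisher}, these give
\[
\KL(\nu\|\pi_\sigma)\le\frac{\sigma^2}2I+\frac{\E_\nu[F-F_0^*]}{\sigma^2}+B\ \lesssim\ \sigma^2\cE(f)+1+\frac{R^2}{\sigma^2}\int_{\cC^c}f^2 .
\]
If $\sigma\le\sigma_{J-1}$, the last term is $\lesssim R^2\sigma^2\cE(f)+1$ by Inequality \eqref{eq:hardy}. Otherwise $R^2/\sigma^2\lesssim1$. Since $R^2\lesssim2^J$, in both cases
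\[
\Ent_{\pi_\sigma}(f^2)\lesssim2^J\sigma^2\cE(f)+\int f^2 .
\]
Step 2 and item 5 of Lemma \ref{lem:tools} conclude the proof. \qed

\subsection{Proof of Proposition \ref{prop:query}}\label{app:query}

Number the leaves $1,\dots,2^J$ from left to right, and let the leaves in the subtree of $v$ be those numbered in $(\alpha_v,\beta_v]$. We regard the output as a query made in round $2^J$. A query \emph{touches} the key $s_v$ if $y_v$ is nonzero and makes an angle of at most $30^\circ$ with $s_v$. Otherwise, $g_v$ and $\hat g_v$ vanish in a neighbourhood of the query.

We run the algorithm against a simulated oracle. For each node $v$ that is not a leaf, its maze game is played during the rounds $t\in(\alpha_v,\beta_v]$, using the components $\omega_v$ of the queries. After the expansions of round $t$, the queries of that round are answered according to a function $F^{(t)}$. It is obtained from Equation \eqref{eq:P} by two changes at every node with $\beta_v\ge t$:
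\begin{itemize}
\item $g_v$, $\hat g_v$ and $\chi_v$ are replaced by $0$;
\item only the contributions of the exposed edges are kept in $q_v$.
\end{itemize}
An edge with endpoints $\xi,\xi'$ contributes $\int_0^1\gamma_2(u-(1-r)\xi-r\xi')\,dr$ to $q_v$. Its weight is $1/W$ at the entrance and at the exit, and $1/(2W)$ elsewhere. The contribution is thus determined by the unordered pair of positions.

We check what $F^{(t)}$ depends on. A node with $\alpha_v\ge t$ lies in the subtree of a second child $u1$ with $\beta_{u0}=\alpha_v\ge t$. It disappears from the formula, because $g_{u0}$ and $g_{u1}$ have been replaced by $0$. A node with $\beta_v\ge t$ that is not a leaf has $\lambda_v=0$, because $\beta_{v1}=\beta_v$. Hence $F^{(t)}$ depends only on the keys with $\beta_v\le t$, on the mazes with $\beta_v<t$, and on the replies given so far in the ongoing maze games.

Two consequences follow. First, the queries of round $t$ are independent of the keys with $\beta_v\ge t$. The probability that such a key is touched in some round is therefore at most $2^{J+1}Se^{-3k/8}$. Second, for a fixed maze, the algorithm and all the other random data together form a legitimate player of its game. By Lemma \ref{lem:game}, some game is won with probability at most $2^Je^{-k/60}$. The two probabilities sum to at most $e^{-k/100}$.

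Suppose that neither event occurs. Consider a query of round $t$ with $\sigma>0$, and a maze whose game is ongoing. Touching is invariant under positive scaling, so $\omega_v$ and $\omega_v/\sigma$ touch the same vertices. Every point within $32\eta$ of $\xi_\star$ touches the exit. The endpoints of an edge away from the entrance lie in orthogonal blocks, so every point within $4\eta$ of such an edge touches one of its endpoints. As the game is not won, a touched endpoint is known and is expanded, and the edge is exposed. Thus $\omega_v/\sigma$ lies outside the closed supports of $\chi^{(v)}$, of $\gamma_{16}(\cdot-\xi_\star)$, and of the contribution of every unexposed edge. For $\sigma\le0$, all maze terms vanish near the query.

It follows that $F^{(t)}=F$ in a neighbourhood of every query of round $t$. By induction on $t$, the simulated run coincides with the true run. In round $2^J=\beta_\rt=\beta_1$, the output touches neither $s_\rt$, nor $s_1$, nor the exit of the maze of the root. Hence $g_\rt=\lambda_\rt=0$ at the output. \qed

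\end{document}
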